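\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Hel}{Hel}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bI}{\bm{I}}
\newcommand{\br}{\bm{\rho}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\ts}{\bm{\theta}^\star}
\newcommand{\hth}{\hat{\bm{\theta}}}

\title{Tight Tradeoffs Between Regret and Policy Updates\\ for Multinomial Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

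\begin{document}
\maketitle

\begin{abstract}
Multinomial logistic bandits, like generalized linear bandits, can be learned with few policy updates. We determine what the additional outcomes cost in adaptivity. Consider $K$ outcomes, $d$ features and a parameter of norm at most $S$. For adversarial arm sets and a wide range of $\ell$, we show that
\[
\Theta\left(\min\left\{K,\,1+S^2/\ell^2\right\}\cdot d\log T/\ell\right)
\]
updates are necessary and sufficient for regret $e^{\ell}\sqrt T$, up to universal constants. In particular, the budget $d\log T$, which removes the non-linearity parameter $\kappa$ from the leading term in the binary case, leaves a factor $\exp(\Theta(S^{2/3}))$ when there are many outcomes. We then let the arm sets be i.i.d.\ and the known rewards of the outcomes change over time. For $K=1$, $O(\log\log T)$ updates still suffice. For every $K\ge2$, every $d$ and every number $M\ge1$ of updates, the minimax regret is $\tilde\Theta(T^{\min\{2/3,\,(M+d)/(2M+d)\}})$ if the update times are adaptive, and $\tilde\Theta(\sqrt T+(T/M)^{2/3})$ if they are fixed in advance. All upper bounds are attained by algorithms that use a maximum likelihood estimate and closed-form bonuses.
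\end{abstract}

\section{Introduction}

In a multinomial logistic (MNL) bandit, every decision produces one of several outcomes, and every outcome carries a known reward \citep{Amani2021}. A treatment may end in recovery, in a side effect or in no change. A recommendation may end in one of several purchases. In such applications a new policy is expensive to deploy, so the learner should update its policy only a few times.

\citet{Midigeshi2025} began the study of this constraint for MNL bandits. They give $\tilde O(\sqrt T)$ regret bounds with $O(\log\log T)$ batches for i.i.d.\ arm sets, and with $O(Kd\log T)$ switches for adversarial arm sets. Their leading terms are free of the non-linearity parameter $\kappa$, which is exponential in $S$. Their starting point is that an MNL bandit is not a generalized linear bandit. Yet their guarantees look like the generalized linear ones, and they come without lower bounds. This leaves the basic question open: \emph{do more outcomes require more adaptivity, and how much more?}

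There are two reasons why they might. First, different arms can be informative about different outcomes, so one MNL model may contain several nearly independent bandits. Second, the best arm depends on how the outcomes are valued. A change of prices can therefore make a neglected arm relevant, even when the population of users stays the same. Neither effect occurs for $K=1$. We give matching upper and lower bounds for both.

\subsection{Contributions}
\begin{itemize}
\item We propose \texttt{Spec-MNL}, whose number of updates is governed by a covering number of the outcome parameters $\ts_1,\dots,\ts_K$ (Theorem~\ref{thm:spec}). It obtains a $\kappa$-free leading term with $O(\min\{K,S^2\}\,d\log T)$ updates, which can be far fewer than the $Kd$ unknown parameters.

\item We prove that its tradeoff between regret and updates is optimal up to universal constants in the number of updates (Theorem~\ref{thm:tradeoff}). The tradeoff has a cube-root regime, which is absent for $K=1$.

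\item For i.i.d.\ arm sets with changing rewards, we find the exact exponent of $T$ in the minimax regret, for all $K\ge2$, $d$ and $M$, in both the batched and the rarely-switching paradigm (Theorem~\ref{thm:rewards}). Going from $K=1$ to $K=2$ raises the number of batches needed for $\tilde O(\sqrt T)$ regret from $O(\log\log T)$ to $\tilde\Theta(T^{1/4})$.
\end{itemize}

\subsection{Related works}
Fully adaptive MNL bandits were introduced by \citet{Amani2021}. Their regret bounds were improved by \citet{Zhang2023}, \citet{Lee2024} and \citet{Boudart2025}. The work closest to ours is \citet{Midigeshi2025}, which builds on the generalized linear algorithms of \citet{Sawarni2024}. We know of no earlier lower bound on adaptivity that depends on the number of outcomes.

The $\log\log T$ rate for batched bandits goes back to \citet{Perchet2016} and \citet{Gao2019}. For linear bandits with i.i.d.\ contexts see \citet{Ruan2021}, \citet{ZhangJi2021} and \citet{Yu2026}. With adversarial contexts, \citet{Han2020} show that a fixed grid needs polynomially many batches, and \citet{Abbasi2011} use $O(d\log T)$ adaptively timed updates. \citet{Ruan2021} show that the latter number is nearly optimal, by revealing the parameter one digit at a time. Our lower bounds use their idea. What we add are the embeddings into MNL models, control of the information that a learner can buy ahead of time, and a system of features that gives the exact exponent.

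General function approximation results \citep{Kong2021,Zhao2023} bound the number of switches by an eluder-type dimension times logarithms. A switching test in the semidefinite order, which we use, appears in \citet{GaoXie2021}. Our treatment of poorly estimated arms is a batched form of the warm-up test of \citet{Sawarni2024}.

\section{Preliminaries}

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, $\|\x\|_{\bV}^2=\x^\top\bV\x$, $\preceq$ for the semidefinite order and $\otimes$ for the Kronecker product. A vector $\w\in\R^{Kd}$ has blocks $\w_1,\dots,\w_K\in\R^d$. We set $\w_0=\bm0$ and $\w[\x]=(\w_k^\top\x)_{k=0}^K$. For $\bm v\in\R^{K+1}$, let $\osc(\bm v)=\max_kv_k-\min_kv_k$, and let $\Var_{\bm p}(\bm v)$ be the variance of $v_k$ when $k\sim\bm p$. Finally, $\Hel^2(\bm p,\bm p')=\sum_k(\sqrt{p_k}-\sqrt{p'_k})^2$.

\medskip\noindent\textbf{Multinomial Logistic Bandits:} The unknown parameter $\ts\in\R^{Kd}$ satisfies $\|\ts\|_2\le S$ for a known $S\ge1$. In round $t\in[T]$ the learner sees a finite subset $\X_t$ of the unit ball of $\R^d$, and a nonnegative reward vector $\br_t$ with $\rho_{t,0}=0$ and $\|\br_t\|_2\le1$. It plays $\x_t\in\X_t$. The outcome $y_t\in\{0,\dots,K\}$ has law $\z(\x_t,\ts)$, where
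\[
z_k(\x,\bt)=\frac{\exp(\bt_k^\top\x)}{\sum_{l=0}^K\exp(\bt_l^\top\x)}.
\]
The regret is $R(T)=\sum_t\big[\max_{\x\in\X_t}\br_t^\top\z(\x,\ts)-\br_t^\top\z(\x_t,\ts)\big]$. We consider two settings.
\begin{enumerate}
\item \emph{Adversarial Contextual setting.} The arm sets are arbitrary and $\br_t=\br$ is fixed. This is the rarely-switching setting of \citet{Midigeshi2025}.
\item \emph{Changing-Reward setting.} The arm sets are i.i.d.\ from an unknown law, and the vectors $\br_t$ are arbitrary. With constant $\br_t$ this is their batched setting.
\end{enumerate}
Minimax regret refers to the worst case of $\mathbb E R(T)$ over parameters, arm sets (or their law) and rewards. Our upper bounds allow an adaptive adversary. Our lower bounds use an oblivious one.

\medskip\noindent\textbf{Policy updates:} An algorithm with $M$ updates \emph{updates} at the end of at most $M$ rounds. Its arm in round $t$ may depend on its random seed, on $(\X_s,\br_s)_{s\le t}$, and on the outcomes up to its latest update. It is \emph{batched} if the update times are deterministic. It is \emph{rarely switching} if they may depend on the entire past, including all outcomes. The lower bounds hold under this permissive definition. Our algorithms are more restricted: between updates they apply one fixed rule to $(\X_t,\br_t)$ and read no outcomes.

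\medskip\noindent\textbf{The non-linearity parameter:} Let $\bm A(\x,\bt)$ be the $K\times K$ matrix with entries $z_k\bm1\{k=l\}-z_kz_l$, so that
\[
\w^\top\big(\bm A(\x,\bt)\otimes\x\x^\top\big)\w=\Var_{\z(\x,\bt)}(\w[\x]).
\]
The parameter $\kappa$ is the largest value of $1/\lambda_{\min}(\bm A)$. In the worst case $\log\kappa=\Theta(S+\log K)$. We work with the explicit quantities
\[
\bar\kappa=8(K+1)e^{2S},\qquad \beta=10Kd\log(3ST),\qquad \Gamma=2\bar\kappa\beta,\qquad \gamma^2=4S^2+4e^2\beta .
\]
Let $\bV_t=\bI+\sum_{s\le t}\x_s\x_s^\top$. Let $\hth_t$ maximize the log-likelihood of the first $t$ outcomes over $\|\bt\|_2\le S$, which is a convex program, and let $\hth_0=\bm0$.

\medskip\noindent\textbf{Optimal design:} By the theorem of \citet{KW1960}, every finite $\X\subset\R^d$ carries a distribution $\pi_G(\X)$ whose second moment matrix $\bm W(\X)$ satisfies $\x\x^\top\preceq d\,\bm W(\X)$ for all $\x\in\X$.

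\section{Rarely Switching Algorithm with the Optimal Number of Updates: \texttt{Spec-MNL}}

\begin{algorithm}[ht]
\caption{\texttt{Spec-MNL}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S$, $T$, $\ell\ge8$
\STATE Set $\tau=0$, $n_0=\lceil3\Gamma^2\rceil$ and $\bH_0=\big(\bI_K-\frac1{K+1}\bm1\bm1^\top\big)\otimes\bI_d$
\FOR{$t=1,\dots,T$}
\STATE Play $\x_t\in\argmax_{\x\in\X_t}\ \br_t^\top\z(\x,\hth_\tau)+\mathrm{bon}_\tau(\x)$
\STATE Set $\bH_t=\bH_{t-1}+\bm A(\x_t,\hth_\tau)\otimes\x_t\x_t^\top$ if $\x_t$ is warm, and $\bH_t=\bH_{t-1}$ otherwise
\IF{$\bH_t\not\preceq e^{\ell}\bH_\tau$, or the number of cold rounds has just reached a multiple of $n_0$}
\STATE Update: set $\tau=t$ and compute $\hth_\tau$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The input $\ell$ sets how much regret the algorithm may give up in order to save updates. The index $\tau$ records the latest update.

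\subsection{Arm Selection}
An arm is \emph{warm} if $\Gamma\|\x\|^2_{\bV_\tau^{-1}}\le1$, and \emph{cold} otherwise. The outcome probabilities of a warm arm are known up to a factor $e$. In \emph{Step 4}, a cold arm has bonus $1$, and a warm arm has bonus
\[
\mathrm{bon}_\tau(\x)=\gamma\,\lambda_{\max}\big(\bH_\tau^{-1}(\bm A(\x,\hth_\tau)\otimes\x\x^\top)\big)^{1/2}.
\]

\subsection{Switching Criterion}
\emph{Step 6} asks whether the information in some one direction has grown by the factor $e^\ell$. A test on $\det\bH_t$ would count this growth once for each outcome, even when many outcomes gain information together. Outcomes with nearby parameters always do. We therefore let $N(\varrho)$ be the smallest number of balls of radius $\varrho$, centered at points of $\{\ts_0,\dots,\ts_K\}$, that cover this set. Taking as centers $\bm0$ and all points of norm above $\varrho$ gives
\begin{equation}\label{eq:cover}
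N(\varrho)\le1+\min\{K,\,S^2/\varrho^2\}.
\end{equation}
The algorithm does not need to know $N$ or the cover.

\begin{theorem}[Guarantee for \texttt{Spec-MNL}]\label{thm:spec}
Let the arm sets and reward vectors be arbitrary, and let $N=N(\ell/8)$. With probability at least $1-1/T$, \texttt{Spec-MNL} makes at most $2d+4Nd\log(1+T)/\ell$ updates, and
\[
R(T)\le4\gamma\,e^{3\ell/4}\sqrt{NdT\log(1+T)}+8d\Gamma^2 .
\]
\end{theorem}

\begin{remark}
For $\ell=8$ the leading term is $\tilde O\big(\sqrt{(Kd+S^2)\min\{K,S^2\}\,dT}\big)$, with $O(\min\{K,S^2\}\,d\log T)$ updates. The corresponding bounds of \citet{Midigeshi2025} are $\tilde O(K^{3/2}S^{5/4}d\sqrt T)$ and $O(Kd\log T)$. Our additive term, like theirs, is exponential in $S$. It has higher powers of $K$ and $d$.
\end{remark}

Let $M^\star(\ell)$ be the least number of updates with which a rarely-switching algorithm can guarantee expected regret at most $e^\ell\sqrt T$.

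\begin{theorem}[Optimal number of updates]\label{thm:tradeoff}
There is a universal constant $C_0$ such that, whenever
\[
d\ge C_0\log(2\min\{K,S\}),\qquad \ell\ge C_0\log(Kd\log T),\qquad \log T\ge C_0\max\{S,\ell\},
\]
we have, up to universal constant factors,
\[
M^\star(\ell)\asymp\min\Big\{K,\ 1+\frac{S^2}{\ell^2}\Big\}\cdot\frac{d\log T}{\ell}.
\]
This holds in the Adversarial Contextual setting for $K\ge1$, and in the Changing-Reward setting for $K\ge2$.
\end{theorem}

The condition $\log T\ge C_0S$ makes the $\sqrt T$ term the leading one. It is needed only for the upper bound.

\begin{remark}
Two cases of Theorem~\ref{thm:tradeoff} are worth isolating.

(a) Take $\ell=\Theta(\log(Kd\log T))$, so that the regret is free of $\kappa$. Then $\min\{K,S^2\}\,d\log T$ updates are necessary and sufficient, up to powers of $\log(Kd\log T)$. Up to such factors, the $Kd\log T$ switches of \citet{Midigeshi2025} are needed exactly when $S^2\gtrsim K$.

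(b) Allow $\lceil d\log T\rceil$ updates. For $K=1$ the regret is at most $\mathrm{poly}(d,\log T)\sqrt T$. If $K\ge S^{2/3}\ge C\log(Kd\log T)$ for a large constant $C$, then solving $S^2/\ell^3\asymp1$ shows that the minimax regret is $e^{\Theta(S^{2/3})}\sqrt T$. This factor grows faster than every power of $S$ and more slowly than every power of $\kappa$.
\end{remark}

\noindent\textbf{Proof Sketch:} For the upper bound, we split the variance of the logits into a part between the balls of the cover and a part within them. All outcomes in a ball share one $d\times d$ design matrix. Hence a log-determinant of dimension at most $2Nd$ controls $\bH_t$. For the lower bound, a parameter of norm $O(\ell)$ makes its outcome likely near one arm and $e^{-4\ell}$ times as likely near the others. The norm constraint pays for about $S^2/\ell^2$ such outcomes. Each hides about $d\log T/\ell$ digits, and each digit forces an update. The complete proofs are in Appendix~\ref{app:A}.

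\section{Explore-then-Switch Algorithm for Changing Rewards: \texttt{ES-MNL}}

\begin{algorithm}[ht]
\caption{\texttt{ES-MNL}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S$, $T$, an exploration length $n$, an update rule
\STATE For $t\le n$ play $\x_t\sim\pi_G(\X_t)$. Then update: set $\tau=n$ and compute $\hth_\tau$
\FOR{$t=n+1,\dots,T$}
\STATE Play $\x_t\in\argmax_{\x\in\X_t}\ \br_t^\top\z(\x,\hth_\tau)+\sqrt\Gamma\,\|\x\|_{\bV_\tau^{-1}}$
\STATE If the rule fires and fewer than $M$ updates have been made, set $\tau=t$ and compute $\hth_\tau$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With i.i.d.\ arm sets, \emph{Step 2} prepares for every future reward vector at once. Let
\[
m=\max\{1,M/d\},\qquad \alpha=\frac{m+1}{2m+1}=\min\Big\{\frac23,\ \frac{M+d}{2M+d}\Big\},\qquad \lambda=\lceil8\log(2dT^3)\rceil .
\]
The \emph{rarely-switching} version takes $n=\lceil T^\alpha\rceil$. Its rule fires when $\bV_t\not\preceq\Lambda\bV_\tau$, where $\Lambda=(4d\lambda T/n)^{1/m}$. The \emph{batched} version takes $B=\lceil T/M\rceil$ and $n=\lceil B^{2/3}\rceil$. Its rule fires every $B$ rounds.

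\begin{theorem}[Minimax regret with changing rewards]\label{thm:rewards}
Let $K\ge2$, $d\ge1$ and $1\le M\le T$. In the Changing-Reward setting, the minimax regret with $M$ updates is
\begin{enumerate}
\item[(a)] $\tilde\Theta(T^{\alpha})$ for rarely-switching algorithms;
\item[(b)] $\tilde\Theta\big(\sqrt T+(T/M)^{2/3}\big)$ for batched algorithms.
\end{enumerate}
Both rates are attained by \texttt{ES-MNL}. Here $\tilde\Theta$ hides fixed powers of $\log T$ and constants that depend on $K,d,S$ but not on $M$. The lower bounds use two arms per round.
\end{theorem}

\begin{remark}
For $K=1$, the best arm does not depend on $\br_t$, and the regret is at most the regret for the constant reward $1$. So $O(\log\log T)$ batches give $\tilde O(\sqrt T)$ regret \citep{Sawarni2024}. For $K\ge2$, the same regret requires $\Omega(\log T/\log\log T)$ switches or $\tilde\Omega(T^{1/4})$ batches. Moreover, $d$ adaptively timed updates give the same exponent as one, and so does any polylogarithmic number of batches.
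\end{remark}

\noindent\textbf{Proof Sketch:} After $n$ rounds of exploration, $\log\det\bV_t$ can grow by only about $d\log(T/n)$. The algorithm divides this growth into $M$ equal parts. In the lower bound the learner chooses between a control arm $\bm0$ and a treatment. The rewards make the treatments competitive one after another. Trying a treatment early costs regret proportional to the information it gives. The features of the treatments use up the available growth of the determinant exactly, even when $d$ does not divide $M$. The complete proof is in Appendix~\ref{app:B}.

\section{Conclusions and Future Work}
Multiple outcomes do cost adaptivity. At regret $e^\ell\sqrt T$ they multiply the number of updates by $\min\{K,1+S^2/\ell^2\}$. When their rewards can change, they also remove the doubly logarithmic advantage of i.i.d.\ arm sets. Several finer questions remain. Theorem~\ref{thm:tradeoff} does not resolve polynomial factors of $K$ and $d$ in the regret, and it does not cover dimensions below $\log\min\{K,S\}$, where fewer outcomes can be separated. Theorem~\ref{thm:rewards} does not determine how the constants depend on $S$. We also do not know the optimal number of updates for each individual $\ts$.

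\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{Abbasi2011} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Amani and Thrampoulidis(2021)]{Amani2021} S.~Amani and C.~Thrampoulidis. UCB-based algorithms for multinomial logistic regression bandits. \emph{NeurIPS}, 2021.
\bibitem[Boudart et~al.(2025)]{Boudart2025} P.~Boudart, P.~Gaillard and A.~Rudi. Enjoying non-linearity in multinomial logistic bandits: A minimax-optimal algorithm. arXiv:2507.05306, 2025.
\bibitem[Gao et~al.(2021)]{GaoXie2021} M.~Gao, T.~Xie, S.~S.~Du and L.~F.~Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494, 2021.
\bibitem[Gao et~al.(2019)]{Gao2019} Z.~Gao, Y.~Han, Z.~Ren and Z.~Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem[Han et~al.(2020)]{Han2020} Y.~Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, 2020.
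\bibitem[Kiefer and Wolfowitz(1960)]{KW1960} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.
\bibitem[Kong et~al.(2021)]{Kong2021} D.~Kong, R.~Salakhutdinov, R.~Wang and L.~F.~Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.
\bibitem[Lee et~al.(2024)]{Lee2024} J.~Lee, S.-Y.~Yun and K.-S.~Jun. Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion. \emph{AISTATS}, 2024.
\bibitem[McNaughton(1959)]{McNaughton1959} R.~McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science}, 6:1--12, 1959.
\bibitem[Midigeshi et~al.(2025)]{Midigeshi2025} S.~P.~Midigeshi, T.~Goyal and G.~Sinha. Achieving limited adaptivity for multinomial logistic bandits. arXiv:2508.03072, 2025.
\bibitem[Perchet et~al.(2016)]{Perchet2016} V.~Perchet, P.~Rigollet, S.~Chassang and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44:660--681, 2016.
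\bibitem[Ruan et~al.(2021)]{Ruan2021} Y.~Ruan, J.~Yang and Y.~Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}, 2021.
\bibitem[Sawarni et~al.(2024)]{Sawarni2024} A.~Sawarni, N.~Das, S.~Barman and G.~Sinha. Generalized linear bandits with limited adaptivity. \emph{NeurIPS}, 2024.
\bibitem[Tropp(2012)]{Tropp2012} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.
\bibitem[Yu and Oh(2026)]{Yu2026} S.~Yu and M.~Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984, 2026.
\bibitem[Zhang(2006)]{Zhang2006} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34:2180--2210, 2006.
\bibitem[Zhang and Sugiyama(2023)]{Zhang2023} Y.-J.~Zhang and M.~Sugiyama. Online (multinomial) logistic bandit: Improved regret and constant computation cost. \emph{NeurIPS}, 2023.
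\bibitem[Zhang et~al.(2021)]{ZhangJi2021} Z.~Zhang, X.~Ji and Y.~Zhou. Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057, 2021.
\bibitem[Zhao et~al.(2023)]{Zhao2023} H.~Zhao, J.~He and Q.~Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. arXiv:2311.15238, 2023.
\end{thebibliography}

\appendix

\section{The Optimal Number of Updates: \texttt{Spec-MNL}}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:spec}}
We work on the event of Lemma~\ref{lem:mle}. Note that
\begin{equation}\label{eq:H0}
\Var_{\bm p}(\w[\x])\le\min_{\bm a}\sum_{k=0}^K\|\w_k-\bm a\|_2^2=\|\w\|^2_{\bH_0}\le\|\w\|_2^2
\end{equation}
for every $\bm p$ and every arm $\x$. In particular $\bH_t\preceq2\bH_{t-1}$.

\medskip\noindent\emph{Cold rounds.} Let $\bm U_j$ be $\bI$ plus the sum of $\x_t\x_t^\top$ over the first $jn_0$ cold rounds. An update follows the last of these rounds. So every later cold arm satisfies $\|\x\|^2_{\bm U_j^{-1}}\ge\|\x\|^2_{\bV_\tau^{-1}}>1/\Gamma$. Since $\det(\bI+\bm B)\ge1+\operatorname{tr}\bm B$ for $\bm B\succeq0$, we get $\det\bm U_{j+1}>(n_0/\Gamma)\det\bm U_j$. If there were $2dn_0$ cold rounds, then
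\[
(n_0/\Gamma)^{2d}<\det\bm U_{2d}\le(\operatorname{tr}\bm U_{2d}/d)^d\le(3n_0)^d,
\]
which contradicts $n_0\ge3\Gamma^2$. Hence the cold rounds cause fewer than $2d$ updates and regret at most $2dn_0\le8d\Gamma^2$.

\medskip\noindent\emph{Validity of the bonus.} By Lemmas~\ref{lem:mle} and~\ref{lem:softmax}(c), the matrix added in a warm round $s$ is within a factor $e$ of $\bm A(\x_s,\ts)\otimes\x_s\x_s^\top$. A warm arm stays warm, because $\bV_t$ increases. So for $\w=\hth_\tau-\ts$, the same two lemmas give
\[
\|\w\|^2_{\bH_\tau}\le4S^2+e\sum_{\text{warm }s\le\tau}\Var_{\z(\x_s,\ts)}(\w[\x_s])\le4S^2+4e^2\beta=\gamma^2 .
\]
For a warm arm $\x$, Lemma~\ref{lem:softmax}(c) now yields
\[
|\br_t^\top(\z(\x,\hth_\tau)-\z(\x,\ts))|^2\le\Var_{\z(\x,\hth_\tau)}(\w[\x])\le\mathrm{bon}_\tau(\x)^2 .
\]
For a cold arm the error is trivially at most the bonus. By optimism, round $t$ has regret at most $2\,\mathrm{bon}_\tau(\x_t)$.

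\medskip\noindent\emph{Updates.} Apply Lemma~\ref{lem:potential} with $\varrho=\ell/8$ to the played arms, with the cold ones replaced by $\bm0$. Since $1+\varrho\le\ell/4$, the forms $Q_t(\w)$ and $\|\w\|^2_{\bH_t}$ agree within a factor $e^{\ell/4}$, and so do their increments. If $\bH_t\not\preceq e^\ell\bH_\tau$, then $Q_t(\w)>e^{\ell/2}Q_\tau(\w)$ for some $\w$, and therefore $\Psi_t-\Psi_\tau>\ell/2$. This happens at most $4Nd\log(1+T)/\ell$ times.

\medskip\noindent\emph{Regret of warm rounds.} During round $t$ we have $\bH_t\preceq2\bH_{t-1}\preceq2e^\ell\bH_\tau$. Put $\psi_t=\Psi_t-\Psi_{t-1}$. Then $Q_t-Q_{t-1}\le(1-e^{-\psi_t})Q_t\le\psi_tQ_t$. Consequently, for every $\w$,
\[
\w^\top(\bH_t-\bH_{t-1})\w\le e^{\ell/2}\psi_t\|\w\|^2_{\bH_t}\le2e^{3\ell/2}\psi_t\|\w\|^2_{\bH_\tau}.
\]
Thus $\mathrm{bon}_\tau(\x_t)^2\le2\gamma^2e^{3\ell/2}\psi_t$ in warm rounds. By Cauchy--Schwarz, their total regret is at most $2\gamma(2e^{3\ell/2}T\Psi_T)^{1/2}$, which gives the stated bound. \qed

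\subsection{Proof of Theorem~\ref{thm:tradeoff}}
In this proof $c$ and $C$ denote positive universal constants that do not depend on $C_0$.

\medskip\noindent\textbf{Upper bound.} Run \texttt{Spec-MNL}, and forbid further updates once the count allowed by Theorem~\ref{thm:spec} and~\eqref{eq:cover} is reached. That count has the claimed order, since $\ell\le\log T$. For large $C_0$, the hypotheses give $4\gamma\sqrt{Nd\log(1+T)}\le e^{\ell/4}/2$ and $8d\Gamma^2+1\le\sqrt T$. So the expected regret is at most $e^\ell\sqrt T$.

\medskip\noindent\textbf{Lower bound.} We apply Lemma~\ref{lem:stair}. Set
\[
\eta=e^{-2\ell},\quad \nu=\Big\lfloor\frac{\log T}{32\ell}\Big\rfloor,\quad d'=\Big\lfloor\frac d2\Big\rfloor,\quad h=\max\Big\{1,\min\Big\{K-1,\Big\lfloor\frac{S^2}{1024\ell^2}\Big\rfloor\Big\}\Big\}.
\]
The stages are the triples $(s,k,i)\in[\nu]\times[h]\times[d']$, numbered $j=1,\dots,J$ in lexicographic order. Then $J=\nu hd'$ has the order claimed for $M^\star(\ell)$. Let
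\[
q=4J,\qquad \delta=\frac1{q^2\eta\sqrt T},\qquad \epsilon_s=\delta\eta^{-s}\le T^{-3/8}.
\]
Since $J\le Kd\log T$, a large $C_0$ ensures $C(KJd)^{10}\le e^{\ell}\le T^{1/100}$. We use this repeatedly.

\medskip\noindent\emph{Parameters.} Use coordinate vectors $\e_1,\dots,\e_{d'},\bm g_0,\bm g,\bm g'$. In the remaining coordinates choose unit vectors $\bm v_1,\dots,\bm v_h$ with pairwise inner products at most $1/2$. Normalized random sign vectors work, by Hoeffding's inequality and the hypothesis on $d$. For $b\in[0,q]^J$ and $k\in[h]$, let
\[
\bt_k=16\ell\,(\bm v_k-\bm g_0)\bm1\{h>1\}+\frac{\bm g}{4\sqrt h}+\sum_{s,i}b_{(s,k,i)}\,\eta^s\e_i .
\]
If $K\ge2$, let $\bt_K=\bm g'/4$. All other blocks are zero. Then $\|\bt\|_2^2\le S^2/2+1/8+Kd(2q\eta)^2\le S^2$.

\medskip\noindent\emph{Arms.} Stage $j=(s,k,i)$ has the pair
\[
\x^-=(\bm g_0+\bm v_k)/2,\qquad \x^+=\x^-+\epsilon_s\e_i+\xi\bm g+\xi'\bm g',
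\]
with $|\xi|,|\xi'|\le1/4$ chosen below. Both arms lie in the unit ball. At $\x^-$, outcome $k$ has logit $0$, the other outcomes in $[h]$ have logits at most $-4\ell=\log\eta^2$, and all remaining logits are $0$. None of these depends on $b$. At $\x^+$ each logit differs from its value at $\x^-$ by at most $1/2$.

Let $P$ be the total probability of the outcomes in $[h]$. Let $P'$ be the probability of outcome $K$ if $K\ge2$, and $0$ otherwise. At both arms, $P$ and $1-P-P'$ are at least $c/K$, and so is $P'$ if $K\ge2$. At $\x^+$, the digits affect $(P,P')$ only through
\[
F(b)=\log\sum_{l\le h}\exp(\bt_l^\top\x^+).
\]

For block $a$ of stage $j$, put $\tilde b=(b_1,\dots,b_{j-1},a-\frac12,0,\dots,0)$. Passing from $\tilde b$ to $b$ changes every logit at $\x^+$ by at most $2q\delta$. It changes logit $k$ by $\delta(b_j-a+\frac12)$, up to an error $2q\eta\delta$. The gradient of $F$ with respect to the logits is a probability vector, with mass at most $eh\eta^2$ outside $k$. Hence
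\begin{equation}\label{eq:F}
\big|F(b)-F(\tilde b)-\delta(b_j-a+\tfrac12)\big|\le\delta(2q\eta+4eqh\eta^2)\le\delta/4 .
\end{equation}
In each setting we now make the two arms tie under $\tilde b$.

\medskip\noindent\emph{Adversarial Contextual setting.} Give reward $K^{-1/2}$ to the outcomes in $[h]$ and $0$ to the others. In every round of the block offer the pair above, with $\xi'=0$ and with $\xi$ chosen so that $P(\x^+)=P(\x^-)$ under $\tilde b$. This requires only $|\xi|\le8\sqrt h\,q\eta\epsilon_s\le1/4$. The reward of $\x^+$ has derivative $K^{-1/2}P(1-P)$ in $F$.

\medskip\noindent\emph{Changing-Reward setting.} The arm set is uniform over the $J$ pairs, and a round of stage $j$ is a test round if it offers pair $j$. Let $\mu=cK^{-3/2}$ with $c$ small. Fix $\xi,\xi'$ for pair $j$ so that, when $b=0$,
\[
P(\x^+)-P(\x^-)=\mu,\qquad P'(\x^-)-P'(\x^+)=\mu(1+j/J).
\]
This is possible because $\xi/(4\sqrt h)$ and $\xi'/4$ shift the two log-odds against the remaining outcomes, and the required shifts are at most $CK\mu$.

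For $r\in[1,3]$, give reward $r/(3\sqrt K)$ to the outcomes in $[h]$, reward $1/(3\sqrt K)$ to outcome $K$, and $0$ to the others. The digits move $F$ by at most $T^{-3/8}$. So for every digit vector, pair $j$ ties at a value of $r$ within $1/(4J)$ of $1+j/J$. In block $a$ of stage $j$, use the value at which pair $j$ ties under $\tilde b$. The reward of $\x^+$ has derivative $P(r(1-P)-P')/(3\sqrt K)$ in $F$. Moreover, during stage $j$, playing $\x^+$ from a later pair costs regret at least $c/(JK^2)$.

\medskip\noindent\emph{Verification.} In both settings condition (i) of Lemma~\ref{lem:stair} holds. The derivative in $F$ is at least $cK^{-5/2}$, so \eqref{eq:F} gives condition (ii) with $\Delta=c\delta K^{-5/2}$. The threshold $R_0$ of that lemma therefore satisfies
\[
e^\ell\sqrt T\le R_0\le e^{2\ell}\sqrt T .
\]

For condition (iii), change the digit $j=(s,k,i)$. This affects only logit $k$, and only at the arms $\x^+$ of stages $(s',k',i)$. Consider first such a stage that precedes $j$. If $s'<s$, the logit moves by at most $q\eta\delta$. If $s'=s$, then $k'\ne k$. In that case the logit moves by at most $q\delta$, and outcome $k$ has probability at most $e\eta^2$. By Lemma~\ref{lem:softmax}(d), the arms of earlier stages contribute total divergence at most
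\[
T\cdot\tfrac e2(q\eta\delta)^2\le\frac{3}{2q^2}.
\]
Arms of stages $j'\ge j$ are available before stage $j$ only in the Changing-Reward setting. If the expected regret is at most $R_0$, their arms $\x^+$ are played at most $CJK^2e^{2\ell}\sqrt T$ times in expectation before stage $j$. Each play contributes at most $q^2T^{-3/4}$, for a total below $1/(2q^2)$. Thus (iii) holds, and $M^\star(\ell)\ge J$. \qed

\subsection{Supporting Lemma for Theorem~\ref{thm:spec}}

\begin{lemma}\label{lem:potential}
Let $\x_1,\dots,\x_T$ lie in the unit ball, and let $N=N(\varrho)$. There are quadratic forms $Q_t$ on $\R^{Kd}$ and numbers $0=\Psi_0\le\dots\le\Psi_T\le2Nd\log(1+T)$ such that:
\begin{enumerate}
\item $Q_0(\w)=\|\w\|^2_{\bH_0}$;
\item $Q_t(\w)-Q_{t-1}(\w)$ is within a factor $e^\varrho$ of $\Var_{\z(\x_t,\ts)}(\w[\x_t])$;
\item $Q_t\le e^{\Psi_t-\Psi_s}Q_s$ whenever $s\le t$.
\end{enumerate}
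\end{lemma}

\begin{proof}
Assign each outcome $k\in\{0,\dots,K\}$ to a center $r(k)$ of the cover within distance $\varrho$, each center being assigned to itself. Write $p_{t,k}=z_k(\x_t,\ts)$. Then $p_{t,k}/p_{t,r(k)}\in[e^{-\varrho},e^\varrho]$. Define $Q_0$ by item 1, and put
\[
Q_t(\w)=Q_{t-1}(\w)+\min_{a\in\R}\sum_{k=0}^Kp_{t,r(k)}(\w_k^\top\x_t-a)^2 .
\]
Item 2 follows, since the variance is the same minimum with weights $p_{t,k}$.

Let $n_r$ be the number of outcomes assigned to $r$, and let $\bar\w_r$ be the mean of their blocks. Expanding the squares around these means, and using the equality in~\eqref{eq:H0}, gives the identity
\[
Q_t(\w)=P_t(\bar\w)+\sum_{k=0}^K\|\w_k-\bar\w_{r(k)}\|^2_{\bm G_{r(k),t}},
\]
where $\bm G_{r,t}=\bI+\sum_{s\le t}p_{s,r}\x_s\x_s^\top$ and
\[
P_t(\bar\w)=\min_{\bm a\in\R^d}\sum_rn_r\|\bar\w_r-\bm a\|_2^2+\sum_{s\le t}\min_{a\in\R}\sum_rn_rp_{s,r}(\bar\w_r^\top\x_s-a)^2 .
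\]
The form $P_t$ is positive definite on $(\R^d)^N$ modulo common shifts, a space of dimension $(N-1)d$. Both $P_t$ and $\bm G_{r,t}$ increase with $t$, and $P_T\le(1+T)P_0$ and $\bm G_{r,T}\preceq(1+T)\bI$. Put
\[
\Psi_t=\log\frac{\det P_t}{\det P_0}+\sum_r\log\det\bm G_{r,t}.
\]
Each center is counted once here, whatever the value of $n_r$. Hence $\Psi_T\le(2N-1)d\log(1+T)$. Item 3 follows because $0\prec\bm B\preceq\bm B'$ implies $\bm B'\preceq(\det\bm B'/\det\bm B)\,\bm B$.
\end{proof}

\section{Changing Rewards: \texttt{ES-MNL}}\label{app:B}
In this section $c$ and $C$ denote positive constants that may depend on $K$ and $d$.

\subsection{Proof of Theorem~\ref{thm:rewards}: upper bounds}
We work on the events of Lemmas~\ref{lem:mle} and~\ref{lem:explore}. Their failure adds at most $2$ to the expected regret. By Lemma~\ref{lem:softmax}(b) and optimism, a round $t>n$ has regret at most $2\sqrt\Gamma\|\x_t\|_{\bV_\tau^{-1}}$. We also use the elliptical potential bound
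\[
\sum_t\|\x_t\|^2_{\bV_{t-1}^{-1}}\le2\log\det\bV_T\le2d\log(1+T).
\]

(a) Lemma~\ref{lem:explore} gives $\bV_T\preceq\Lambda^m\bV_n$. If $m=1$, the rule never fires. Otherwise $\det\bV_T\le\Lambda^M\det\bV_n$, and each firing multiplies the determinant by more than $\Lambda$. So the rule fires at most $M-1$ times and is never blocked by the budget. Hence $\bV_{t-1}\preceq\Lambda\bV_\tau$ in every round $t>n$, and
\[
R(T)\le n+2\sqrt{2\Gamma\Lambda dT\log(1+T)}=\tilde O\big(n+\sqrt T(T/n)^{1/(2m)}\big)=\tilde O(T^\alpha).
\]

(b) Batches that end with $\bV_t\preceq2\bV_\tau$ contribute $\tilde O(\sqrt T)$ in total, by the same calculation. Every other batch doubles the determinant, so there are at most $d\log_2(1+T)$ of them. In each of these, Lemma~\ref{lem:explore} gives $\sum_t\|\x_t\|^2_{\bV_n^{-1}}\le4d^2\lambda B/n$, so its regret is $\tilde O(B/\sqrt n)$. The total is $\tilde O(n+\sqrt T+B/\sqrt n)$, as claimed. \qed

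\subsection{Proof of Theorem~\ref{thm:rewards}: lower bounds}
Every algorithm has regret at least $c\sqrt T$. This is the usual two-point argument with arms $\pm\e_1$, reward $1$ on outcome $1$ only, and $\bt_1=\pm\e_1/(2\sqrt T)$. We may therefore assume that $T$ is large.

\medskip\noindent\emph{A family of rewards.} We set $\bt_k=\bm0$ for $k\ge3$. For $r\in[K,K+d+2]$, let $\br(r)$ give rewards proportional to $Kr-1$ and $r-K$ to outcomes $1$ and $2$, and $0$ to the others, normalized to have norm one. Before normalization, the arm $\bm0$ has reward $r-1$. Suppose that an arm has logits $\sigma$ and $\chi\sigma$ for outcomes $1$ and $2$, and let $Z=K-1+e^\sigma+e^{\chi\sigma}$. Its advantage over $\bm0$, before normalization, is
\begin{equation}\label{eq:adv}
\frac{K-1}{Z}\,(e^\sigma-1)\,\big(r-\phi(\sigma,\chi)\big),\qquad \phi(\sigma,\chi)=\frac{e^{\chi\sigma}-1}{e^\sigma-1}.
\end{equation}
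The function $\phi$ is smooth at $\sigma=0$, with $\phi=\chi+\frac12\chi(\chi-1)\sigma+O(\sigma^2)$. Fix a small $c_0=c_0(K,d)>0$. For $0\le\sigma\le2c_0$ and $\chi\in[K,K+d+1]$ we then have
\begin{equation}\label{eq:phi}
\tfrac12\le\partial_\chi\phi\le2,\qquad \tfrac12\le\partial_\sigma\phi\le(K+d+1)^2,\qquad \chi\le\phi\le\chi+1 .
\end{equation}
In this range the advantage is $\sigma(r-\phi)$ times a factor in $[c,C]$.

\medskip\noindent\textbf{Part (b).} Some batch has length $L\ge T/(M+1)$. Let $\delta=L^{-1/3}/2$. Always offer $\{\bm0,\e_1\}$, and take two parameters for which $\e_1$ has $\sigma=c_0$ and $\chi=K+1\pm\delta$. Use $r=\phi(c_0,K+1)$ in the long batch and $r=K$ elsewhere.

Before the long batch, each play of $\e_1$ costs regret at least $c$ and contributes divergence at most $\delta^2$. The arm $\bm0$ contributes none. So either the expected regret is at least $c\delta^{-2}$, or the two laws of the data before that batch are within total variation $1/2$. In the long batch the two instances have opposite optimal arms, with gap at least $c\delta$. In the second case one of them therefore has expected regret at least $cL\delta$. Both alternatives give regret at least $cL^{2/3}$.

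\medskip\noindent\textbf{Part (a).} If $M<d$, we use only $M$ coordinates. So assume $M\ge d$ and $m=M/d$. Put $\eta=T^{-1/(4m+2)}$, so that
\[
T^\alpha=T\eta^{2m}=\sqrt T/\eta .
\]
If $M>\log T$, then $1/\eta\le e^{d/4}$ and the bound $c\sqrt T$ suffices. It also suffices if $M\le\log T$ and $\eta>c/M^2$. Hence we may assume $M\le\log T$ and $\eta\le c/M^2$, with $c$ as small as we like.

We apply Lemma~\ref{lem:stair} with $J=M+1$ stages, numbered $0,\dots,M$. Let $q=4J$ and $\delta=c_1\eta^{2m}/q^2$ for a small $c_1=c_1(K,d)$. Take $\bu_j,\w_j,\iota_j$ and $\zeta=\eta^{m-1}$ from Lemma~\ref{lem:ladder}. The arm set is $\{\bm0,\bu_j/2\}$ with $j$ uniform. A round of stage $j$ is a test round if it offers pair $j$, with $\x^+=\bu_j/2$. For $b\in[0,q]^J$, let
\[
\bt_1=2c_0(1,\dots,1),\qquad \bt_2=2c_0\Big((K+1,\dots,K+d)-\delta\sum_ib_i\w_i\Big).
\]
We have $\|\delta\sum_ib_i\w_i\|_\infty\le\eta^m$, so $\|\bt\|_2\le1$ for small $c_0$. The arm $\bu_j/2$ has
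\[
\sigma_j=c_0\|\bu_j\|_1,\qquad \chi_j(b)=K+\iota_j-\frac{\delta}{\|\bu_j\|_1}\sum_ib_i\w_i^\top\bu_j .
\]
Write $\phi_j(b)=\phi(\sigma_j,\chi_j(b))$. In block $a$ of stage $j$ use
\[
r=\phi_j(\tilde b),\qquad \tilde b=(b_0,\dots,b_{j-1},a-\tfrac12,0,\dots,0).
\]
Condition (i) of Lemma~\ref{lem:stair} holds.

\medskip\noindent\emph{The current arm.} By Lemma~\ref{lem:ladder}(1),
\[
\sigma_j\big(\chi_j(\tilde b)-\chi_j(b)\big)=c_0\delta\Big(b_j-a+\tfrac12+\sum_{i>j}b_i\w_i^\top\bu_j\Big),
\]
and the last sum has absolute value at most $Jq\eta\le1/4$. With \eqref{eq:adv} and \eqref{eq:phi}, this proves condition (ii) for $\Delta=c\delta$.

\medskip\noindent\emph{Later arms are costly.} Let $j'>j$. Either alternative of Lemma~\ref{lem:ladder}(3), together with \eqref{eq:phi}, gives $\phi_{j'}(0)-\phi_j(0)\ge\sigma_{j'}/4$ when $c_0$ is small. The digits move each $\phi_i$ by at most $2\eta^m=2\eta\zeta\le\sigma_{j'}/16$. Hence $\phi_{j'}(b)-\phi_j(\tilde b)\ge\sigma_{j'}/8$. So playing $\bu_{j'}/2$ before stage $j'$ costs regret at least $c\sigma_{j'}^2$.

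\medskip\noindent\emph{Information.} Condition (iii) is vacuous for stage $0$. Change a digit $j\ge1$, and consider the rounds before stage $j$. Only logit $2$ moves. At $\bu_{j'}/2$ with $j'<j$, it moves by at most $q\delta\eta$. At $\bu_{j'}/2$ with $j'\ge j$, it moves by at most $q\delta\sigma_{j'}/\zeta$. By Lemma~\ref{lem:softmax}(d), the divergence of such a play is at most $Cq^2\delta^2\zeta^{-2}$ times its regret. If the expected regret is at most $R_0\le T\eta^{2m}$, then the total divergence is at most
\[
Tq^2\delta^2\eta^2+Cq^2\delta^2\zeta^{-2}\,T\eta^{2m}=(1+C)\,Tq^2\delta^2\eta^2=\frac{(1+C)c_1^2}{q^2}\le\frac2{q^2}.
\]
Lemma~\ref{lem:stair} now gives expected regret at least $R_0\ge cT\eta^{2m}/J^5\ge cT^\alpha/\log^5T$. \qed

\subsection{Supporting Lemmas for Theorem~\ref{thm:rewards}}

\begin{lemma}\label{lem:explore}
With probability at least $1-1/T$, every interval $\mathcal I$ of rounds of \texttt{ES-MNL} satisfies
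\[
\bI+\sum_{t\in\mathcal I}\x_t\x_t^\top\preceq4d\lambda\max\{1,|\mathcal I|/n\}\,\bV_n .
\]
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \citep[Theorem~1.1]{Tropp2012} in the following form. Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $1/\lambda$, and that their sum has mean $\bI$. Then each of the events $\lambda_{\min}\le1/2$ and $\lambda_{\max}\ge2$ for the sum has probability at most $de^{-\lambda/8}$.

Let $\bar{\bm W}=\mathbb E\,\bm W(\X_1)$. Add $\lambda$ deterministic summands $\bI$, conjugate by the inverse square root of the mean, and take a union bound. With probability at least $1-1/T$, for all $\mathcal I$,
\[
\lambda\bI+\sum_{t\in\mathcal I}\bm W(\X_t)\preceq2(\lambda\bI+|\mathcal I|\bar{\bm W}),\qquad \lambda\bI+n\bar{\bm W}\preceq2\Big(\lambda\bI+\sum_{t\le n}\x_t\x_t^\top\Big)\preceq2\lambda\bV_n .
\]
Combine these with $\x_t\x_t^\top\preceq d\,\bm W(\X_t)$.
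\end{proof}

The next construction spreads $M$ equal increases of a determinant over $d$ coordinates. Some increases are shared by two coordinates, as in the wrap-around scheduling rule of \citet{McNaughton1959}.

\begin{lemma}\label{lem:ladder}
Let $M\ge d$, $m=M/d$, $0<\eta\le2^{-d}$ and $\zeta=\eta^{m-1}$. There are nonnegative vectors $\bu_0,\dots,\bu_M\in\R^d$ with $0<\|\bu_j\|_1\le2$, and vectors $\w_0,\dots,\w_M\in\R^d$, such that:
\begin{enumerate}
\item $\w_j^\top\bu_j=1$, and $|\w_j^\top\bu_{j'}|\le\eta$ for $j'<j$.
\item $\|\w_0\|_\infty=\eta^{-m}$. For $j\ge1$, $\|\w_j\|_\infty\le1/\zeta$ and $\|\bu_j\|_1\ge\zeta$.
\item Let $\iota_j=\sum_kk\,u_{j,k}/\|\bu_j\|_1$. For $j'>j$, either $\iota_{j'}\ge\iota_j+\frac12$, or both $\iota_{j'}\ge\iota_j$ and $\|\bu_{j'}\|_1\ge2\|\bu_j\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $j\ge1$ in group $i\in[d]$ if $(i-1)m\le j-1<im$, and put $0$ in group $1$. Every group is nonempty because $m\ge1$. Call the last index of each group $i<d$ a \emph{link}. Let $\bm f_i=\sum_{k\le i}(-\zeta)^{i-k}\e_k$. For $j$ in group $i$, set
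\[
(\bu_j,\w_j)=
\begin{cases}
(\e_i+\zeta\e_{i+1},\ \e_{i+1}/\zeta)&\text{if $j$ is a link},\\
(\eta^{im-j}\e_i,\ \eta^{j-im}\bm f_i)&\text{otherwise}.
\end{cases}
\]
A non-link $j\ge1$ has $0\le im-j\le m-1$, which gives item 2.

Clearly $\w_j^\top\bu_j=1$. If $j$ is a link, then $\w_j$ is orthogonal to all earlier $\bu_{j'}$. Otherwise, let $j'<j$ lie in group $k\le i$. If $j'$ is a link, then $k<i$ and $\bm f_i^\top(\e_k+\zeta\e_{k+1})=0$. If $j'$ is not a link, then
\[
|\w_j^\top\bu_{j'}|=\eta^{j-im}\zeta^{i-k}\eta^{km-j'}=\eta^{j-j'-(i-k)}\le\eta,
\]
because $i-k$ links lie strictly between $j'$ and $j$. This proves item 1.

In group $i$ we have $\iota_j=i$, except that the link has $\iota_j\in[i,i+\frac12]$. This gives item 3 for different groups. Within a group, the norms of consecutive non-links grow by the factor $1/\eta$. The link has norm at least $1$. Its predecessors in the group have norm at most $\eta^{1/d}\le1/2$, because $im-j$ is then a positive multiple of $1/d$.
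\end{proof}

\section{General Lemmas and Results}

\begin{lemma}\label{lem:softmax}
Let $\|\bt\|_2,\|\bt'\|_2\le S$ and $\|\x\|_2\le1$. Put $\bm v=(\bt'-\bt)[\x]$ and $\bm p^u=\z(\x,\bt+u(\bt'-\bt))$ for $u\in[0,1]$. Let $\br$ have entries in $[0,1]$.
\begin{enumerate}
\item[(a)] $\osc(\bm v)^2\le\bar\kappa\Hel^2(\bm p^0,\bm p^1)$.
\item[(b)] $|\br^\top(\bm p^1-\bm p^0)|\le\osc(\bm v)$.
\item[(c)] If $\osc(\bm v)\le1$, then $e^{-1}\bm A(\x,\bt)\preceq\bm A(\x,\bt')\preceq e\bm A(\x,\bt)$ and
\[
|\br^\top(\bm p^1-\bm p^0)|^2\le\Var_{\bm p^0}(\bm v)\le4e\Hel^2(\bm p^0,\bm p^1).
\]
\item[(d)] If only $v_k$ is nonzero, then $\mathrm{KL}(\bm p^0\|\bm p^1)\le\frac12v_k^2\max_up^u_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is an $a$ with $\log(p^1_k/p^0_k)=v_k-a$ for all $k$. Since $e^{y/2}-1\ge y/2$,
\[
\Hel^2(\bm p^0,\bm p^1)\ge\tfrac14\sum_k\min\{p^0_k,p^1_k\}(v_k-a)^2 .
\]
All probabilities are at least $e^{-2S}/(K+1)$, and $\sum_k(v_k-a)^2\ge\osc(\bm v)^2/2$. This gives (a).

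The derivative of $\br^\top\bm p^u$ in $u$ is the covariance of $\br$ and $\bm v$ under $\bm p^u$. Its absolute value is at most $\frac12\Var_{\bm p^u}(\bm v)^{1/2}$, which gives (b).

If $\osc(\bm v)\le1$, then $p^u_k/p^0_k\in[e^{-1},e]$. So variances under $\bm p^u$ and $\bm p^0$ agree within a factor $e$. With the two bounds above, this gives (c).

Taylor's formula for the log-partition function gives $\mathrm{KL}(\bm p^0\|\bm p^1)=\frac12\Var_{\bm p^u}(\bm v)$ for some $u$. This gives (d).
\end{proof}

\begin{lemma}\label{lem:mle}
With probability at least $1-1/T$, for all $0\le t\le T$ and all $\x$,
\[
\sum_{s\le t}\Hel^2\big(\z(\x_s,\hth_t),\z(\x_s,\ts)\big)\le\beta,\qquad \osc\big((\hth_t-\ts)[\x]\big)^2\le\Gamma\|\x\|^2_{\bV_t^{-1}} .
\]
\end{lemma}

\begin{proof}
The first claim is a standard likelihood argument \citep{Zhang2006}. Let $\mathcal L_t$ be the log-likelihood, and let $D_t(\bt)$ be the displayed sum with $\bt$ in place of $\hth_t$. Since $\sum_k\sqrt{p_kp'_k}\le\exp(-\Hel^2(\bm p,\bm p')/2)$, the process
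\[
\exp\big(\tfrac12[\mathcal L_t(\bt)-\mathcal L_t(\ts)+D_t(\bt)]\big)
\]
is a nonnegative supermartingale for each $\bt$. Apply Ville's inequality on a $1/T$-net of the parameter ball with at most $(3ST)^{Kd}$ points. With probability at least $1-1/T$, every net point satisfies
\[
D_t(\bt)\le\mathcal L_t(\ts)-\mathcal L_t(\bt)+2Kd\log(3ST)+2\log T\qquad\text{for all }t.
\]
Moving $\bt$ by $1/T$ changes each log-probability by at most $2/T$. It therefore changes $\mathcal L_t$ by at most $2$ and $D_t$ by at most $4$. Since $\mathcal L_t(\hth_t)\ge\mathcal L_t(\ts)$, we get $D_t(\hth_t)\le\beta$.

For $\w=\hth_t-\ts$ and all $k,l$, Lemma~\ref{lem:softmax}(a) then gives $\|\w_k-\w_l\|^2_{\bV_t}\le8S^2+\bar\kappa\beta\le\Gamma$. Cauchy--Schwarz proves the second claim.
\end{proof}

The last lemma is a form of the digit argument of \citet{Ruan2021}. We use a large alphabet, because a learner that monitors the outcomes could otherwise save updates by guessing.

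\begin{lemma}\label{lem:stair}
Let $T$ exceed a universal constant, and let $J\le T^{1/4}$, $q=4J$, $\Delta>0$ and $R_0=T\Delta/(128J^3)$. Divide the rounds into $J$ consecutive stages, each with $q$ blocks of length $\lfloor T/(Jq)\rfloor$, and ignore the leftover rounds. Consider instances indexed by $b\in[q]^J$, whose arm sets and rewards are generated independently of the learner. Assume:
\begin{enumerate}
\item[(i)] The law of the arm sets and rewards up to the end of stage $j$ depends only on the digits before $b_j$.
\item[(ii)] Independently, each round is a \emph{test round} with probability at least $1/J$. A test round offers two arms $\x^+,\x^-$. The test rounds and these labels are determined by the time and the arm set. In a test round of block $a$ of stage $j$, the arm $\x^+$ is better by at least $\Delta$ if $b_j\ge a$, and worse by at least $\Delta$ otherwise.
\item[(iii)] Let an algorithm have expected regret at most $R_0$ on every instance, and let $b,b'$ differ only in digit $j$. Then, under $b$, the expected sum over the rounds before stage $j$ of the divergences $\mathrm{KL}(\z(\x_t,\bt^b)\,\|\,\z(\x_t,\bt^{b'}))$ is at most $2/q^2$.
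\end{enumerate}
Then every algorithm with fewer than $J$ updates has expected regret above $R_0$ on some instance.
\end{lemma}

\begin{proof}
Suppose not, and draw $b$ uniformly. Consider the arms that the algorithm would play in stage $j$ if it made no update during that stage. They are a function of its seed, the arm sets and rewards up to the end of the stage, and the outcomes before the stage. Let $\hat b_j$ be the number of blocks in which these arms equal $\x^+$ in a strict majority of the test rounds.

By (i), (iii), the chain rule and Pinsker's inequality, changing $b_j$ changes the law of $\hat b_j$ by at most $1/q$ in total variation. Hence $\mathbb P(\hat b_j=b_j)\le2/q$. So with probability at least $1/2$, we have $\hat b_j\ne b_j$ for every $j$. By a Chernoff bound, with probability at least $7/8$ every block contains at least $T/(16J^3)$ test rounds.

Suppose that both events occur. Some stage $j$ contains no update, so the arms considered above are the ones actually played in it. Since $\hat b_j\ne b_j$, the algorithm errs in at least half of the test rounds of some block. Its regret is then at least $T\Delta/(32J^3)=4R_0$. The expected regret is therefore at least $\frac38\cdot4R_0>R_0$, a contradiction.
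\end{proof}

\end{document}
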